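\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\K}{\mathbf{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\hT}{\hat{\mathcal{T}}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\fmin}{f_{\min}}
\newcommand{\fmax}{f_{\max}}

\title{Degree doubling and an effective Positivstellensatz for the hypercube}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Schm\"udgen-type certificates of bounded degree give lower bounds on the minimum of a polynomial $f$ over $[-1,1]^n$. De Klerk and Vera showed that, if $f$ has degree $d$ and $r\ge\pi d$, then certificates of degree $rn$ leave an error of at most $\pi^2d^2/(r+2)^2$ times the $1$-norm of the Chebyshev coefficients of $f$. Their proof rests on the Jackson kernel and on the theorems of Markov--Luk\'acs and Tchakaloff. We give a short proof that needs none of these. Parseval's identity yields a crude certificate, and iterating the map $g\mapsto 2g^2-1$ turns it into one with error $O(1/r^2)$. The argument proves more: the $1$-norm may be replaced by $\frac12(\fmax-\fmin)$.

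\medskip
\noindent\textbf{Keywords:} Positivstellensatz $\cdot$ sums of squares $\cdot$ semidefinite programming
\end{abstract}

\section{Introduction}

Our subject is the Positivstellensatz of Schm\"udgen for the hypercube $\K=[-1,1]^n$. Let $\R[\x]_d$ be the space of real polynomials of degree at most $d$ in $\x=(x_1,\dots,x_n)$, let $\Sigma[\x]$ be the cone of sums of squares, and put $[k]=\{1,\dots,k\}$. For real $s\ge0$, the \emph{truncated pre-ordering} $\T(h_1,\dots,h_k)_s$ is the convex cone of all sums
\[
\sum_{I\subseteq[k]}\sigma_I\prod_{j\in I}h_j \qquad (\sigma_I\in\Sigma[\x])
\]
in which every term has degree at most $s$. The two usual descriptions of $\K$ give the cones
\[
\T_s:=\T(1-x_1^2,\dots,1-x_n^2)_s\ \subseteq\ \hT_s:=\T(1\pm x_1,\dots,1\pm x_n)_s .
\]

\begin{theorem}[Schm\"udgen \cite{Sch}]
Every polynomial that is strictly positive on $\K$ lies in $\T_s$ for some $s$.
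\end{theorem}

Let $\fmin$ and $\fmax$ denote the extreme values of $f\in\R[\x]_d$ on $\K$. Effective versions of this theorem estimate the error of the semidefinite programming bounds
\[
f_{(s)}:=\sup\{\lambda : f-\lambda\in\T_s\},\qquad
\hat f_{(s)}:=\sup\{\lambda : f-\lambda\in\hT_s\},
\]
which satisfy $f_{(s)}\le\hat f_{(s)}\le\fmin$. Laurent and Slot \cite{LS} proved that
\begin{equation}\label{eq:LS}
\fmin-f_{((r+1)n)}\le\frac{C(n,d)}{r^2}\,(\fmax-\fmin)\qquad(r\ge\pi d\sqrt{2n}),
\end{equation}
with a constant $C(n,d)$ that grows polynomially in either argument when the other is fixed.

De Klerk and Vera obtained a constant free of $n$ by passing to a larger norm. Write $f=\sum_\alpha f_\alpha T_\alpha$ in the Chebyshev basis, defined by $T_\alpha(\cos\theta_1,\dots,\cos\theta_n)=\prod_j\cos(\alpha_j\theta_j)$, and set $\|f\|_{1,T}:=\sum_\alpha|f_\alpha|$.

\begin{theorem}[De Klerk and Vera \cite{dKV}]\label{thm:dKV}
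Let $d\ge1$ and $f\in\R[\x]_d$. For every integer $r$ with $r+2>\pi d$,
\[
f-\fmin+\frac{\pi^2d^2}{(r+2)^2}\|f\|_{1,T}\in\hT_{rn},
\quad\text{so that}\quad
\fmin-\hat f_{(rn)}\le\frac{\pi^2d^2}{(r+2)^2}\|f\|_{1,T}.
\]
\end{theorem}

This is the main result of \cite{dKV}. It is announced there as inequality (7), for $r\ge\pi d$. We have stated it in the slightly wider range given by Theorem~9 and Proposition~2 of that paper.

The proof in \cite{dKV} follows the polynomial kernel method of \cite{FF,LS}. It smooths $f-\fmin$ with a product of Jackson kernels, whose nonnegativity and eigenvalue estimates are taken from \cite{LS}. The Markov--Luk\'acs theorem and Tchakaloff's cubature theorem place the smoothed polynomial in $\hT_{rn}$. The smoothing error is then absorbed by certificates for $1\pm T_\alpha$, which call on Markov--Luk\'acs again.

Bach and Rudi \cite{BR} had earlier carried out the kernel method on the torus, with a constant that grows with $n$. Gribling, de Klerk and Vera \cite{GdKV} adapted it to Putinar-type certificates, at the cost of logarithmic factors. For fixed $n$ and $d$, the optimal rate $O(1/r^4)$ was recently announced, with a Lean certificate, in \cite{Opt}; see \cite{ZG} for the torus. The constant and the threshold on $r$ are unspecified in \cite{Opt}, so that statement does not contain Theorem~\ref{thm:dKV}.

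\subsection*{Contributions}

We give a self-contained proof of Theorem~\ref{thm:dKV} in which $f$ is neither smoothed nor expanded in the Chebyshev basis. It goes through the following estimate, which involves the smaller cone $\T_{rn}$ and only the range of $f$.

\begin{theorem}\label{thm:main}
Let $d\ge2$ and $f\in\R[\x]_d$. For every real $r\ge2d$,
\[
f-\fmin+\frac{8d^2}{3r^2}\,(\fmax-\fmin)\in\T_{rn}.
\]
\end{theorem}

The quadratic rate comes from the identity
\begin{equation}\label{eq:double}
1-g=\tfrac12(1-g)^2+\tfrac14\bigl(1-(2g^2-1)\bigr).
\end{equation}
If $|g|\le1$ on $\K$, then also $|2g^2-1|\le1$ on $\K$. By \eqref{eq:double}, a certificate for $2g^2-1\le1+\varepsilon$ gives one for $g\le1+\varepsilon/4$. Doubling the degree thus divides the error by four. After doubling until the degree is comparable to $r$, we only need a certificate with \emph{constant} error, and Parseval's identity provides one.

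The ingredients have precedents. Lemma~\ref{lem:transfer} is the change of variables of \cite[\S2.2]{BR}, with the total degree recorded. Lemma~\ref{lem:key} is a sum-of-squares version of the classical estimate for de la Vall\'ee Poussin means by a ratio of volumes; see \cite[\S2.6]{Rudin}. For $g=x_j$, identity \eqref{eq:double} is the usual way to compare the two descriptions of $\K$ \cite{PR,dKV}. Iterating it amounts to composing $g$ with a Chebyshev polynomial. These polynomials entered degree bounds with Stengle \cite{Ste}, and Zhao and Gan \cite[\S6.2]{ZG} use such a composition to remove a multiplier from a certificate. To our knowledge, the way the ingredients are combined here is new, as is Theorem~\ref{thm:main}.

\subsection*{Outline}

Section~\ref{sec:prelim} collects two elementary facts, and Section~\ref{sec:key} constructs the crude certificate. Theorems~\ref{thm:main} and~\ref{thm:dKV} are proved in Section~\ref{sec:doubling} and compared in Section~\ref{sec:conclusion}. An appendix, on which nothing else depends, treats an auxiliary kernel constant from \cite{dKV}.

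\section{Notation and preliminaries}\label{sec:prelim}

\subsection{Lattice points}

For $\alpha\in\Z^n$ put $|\alpha|=\sum_j|\alpha_j|$. Let $B_t=\{\alpha\in\Z^n:|\alpha|\le t\}$, and let $b_t$ be its cardinality.

\begin{lemma}\label{lem:count}
For every integer $t\ge1$ we have $b_{t-1}\ge(1-n/t)\,b_t$.
\end{lemma}

\begin{proof}
Choosing the positions, signs and absolute values of the $k$ nonzero entries of $\alpha$ gives $b_t=\sum_{k=0}^n\binom nk2^k\binom tk$. Now use $\binom{t-1}k=(1-k/t)\binom tk$ and $k\le n$.
\end{proof}

\subsection{Trigonometric polynomials}

A \emph{trigonometric polynomial of degree at most $m$} is a complex linear combination of the functions $e^{\ii\alpha\cdot\theta}$ of $\theta\in\R^n$, with $\alpha\in B_m$. We write $\cos\theta=(\cos\theta_1,\dots,\cos\theta_n)$. If $p\in\R[\x]_m$, then $p(\cos\theta)$ is a trigonometric polynomial of degree at most $m$.

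\begin{lemma}[cf.\ \cite{BR}]\label{lem:transfer}
Let $p\in\R[\x]$. If $p(\cos\theta)$ is a finite sum of terms $|q(\theta)|^2$, where each $q$ is a trigonometric polynomial of degree at most $m$, then $p\in\T_{2m}$.
\end{lemma}

\begin{proof}
Put $\x=\cos\theta$. Each $q$ is a polynomial of degree at most $m$ in the $\cos\theta_j$ and $\sin\theta_j$. Replacing $\sin^2\theta_j$ by $1-x_j^2$ gives
\[
q=\sum_{I\subseteq[n]}q_I(\x)\prod_{j\in I}\sin\theta_j,
\qquad q_I\in\mathbb{C}[\x],\quad \deg q_I\le m-|I|.
\]
Average $|q|^2$ over the $2^n$ sign changes $\theta_j\mapsto\pm\theta_j$. The cross terms cancel, leaving
\[
\sum_{I\subseteq[n]}\bigl((\operatorname{Re}q_I)^2+(\operatorname{Im}q_I)^2\bigr)\prod_{j\in I}(1-x_j^2)\ \in\ \T_{2m}.
\]
The averaging does not change $p(\cos\theta)$. Hence $p$ agrees with an element of $\T_{2m}$ on $\K$, and therefore everywhere.
\end{proof}

\section{A key lemma}\label{sec:key}

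The next lemma certifies that a polynomial bounded by $1$ is at most a somewhat larger constant. In our application this constant lies between $4/3$ and $2$.

\begin{lemma}\label{lem:key}
Let $D$ be an integer and $r$ a real number with $2\le D\le r/2$. If $g\in\R[\x]_D$ and $|g|\le1$ on $\K$, then
\[
\frac{r}{r-D}-g\in\T_{rn}.
\]
\end{lemma}

\begin{proof}
Put $\tau=1-D/r$ and $m=\lfloor rn/2\rfloor$, so that $D\le m$. Write $g(\cos\theta)=\sum_\gamma c_\gamma e^{\ii\gamma\cdot\theta}$, where $c_\gamma=0$ for $\gamma\notin B_D$. Consider the matrix and the column vectors
\[
H=(c_{\beta-\alpha})_{\beta\in B_{m+D},\,\alpha\in B_m},\qquad
u=(e^{-\ii\alpha\cdot\theta})_{\alpha\in B_m},\qquad
v=(e^{-\ii\beta\cdot\theta})_{\beta\in B_{m+D}}.
\]
On Fourier coefficients, $H$ acts as multiplication by $g(\cos\theta)$. Since $|g|\le1$, Parseval's identity gives $\|Hz\|\le\|z\|$ for all $z$, in the Euclidean norm. Hence $\mathrm{Id}-H^*H=Q^*Q$ for some matrix $Q$. Each column of $H$ contains all the coefficients $c_\gamma$ with $\gamma\in B_D$, so $v^*Hu=b_m\,g(\cos\theta)$. Therefore
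\begin{equation}\label{eq:sos}
\|Qu\|^2+\|\tau v-Hu\|^2=b_m+\tau^2b_{m+D}-2\tau b_m\,g(\cos\theta).
\end{equation}
The entries of $Qu$ are trigonometric polynomials of degree at most $m$. The entry of $\tau v-Hu$ with index $\beta$ has the same modulus as
\[
e^{\ii\beta\cdot\theta}(\tau v-Hu)_\beta=\tau-\sum_{\alpha\in B_m}c_{\beta-\alpha}e^{\ii(\beta-\alpha)\cdot\theta},
\]
which has degree at most $D\le m$. So Lemma~\ref{lem:transfer} applies to \eqref{eq:sos}, and
\begin{equation}\label{eq:crude}
b_m+\tau^2b_{m+D}-2\tau b_m\,g\in\T_{2m}\subseteq\T_{rn}.
\end{equation}
For $t\ge m+1$ we have $n/t\le2/r$. Lemma~\ref{lem:count} and Bernoulli's inequality, with exponent $D/2\ge1$, give
\[
\sqrt{b_m/b_{m+D}}\ \ge\ (1-2/r)^{D/2}\ \ge\ 1-D/r=\tau .
\]
Thus $b_m-\tau^2b_{m+D}\ge0$. Add this constant to \eqref{eq:crude} and divide by $2\tau b_m$.
\end{proof}

\section{Error bounds via degree doubling}\label{sec:doubling}

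\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume that $f$ is not constant. Define
\[
g_0=1-2\,\frac{f-\fmin}{\fmax-\fmin},\qquad g_{k+1}=2g_k^2-1\quad(k\ge0).
\]
Then $|g_k|\le1$ on $\K$ and $\deg g_k\le2^kd$. Since $d\le r/2$, there is an integer $\ell\ge0$ such that $D:=2^\ell d$ lies in $(r/4,r/2]$. Apply \eqref{eq:double} to $g_0,\dots,g_{\ell-1}$ in turn. Using $4^{-\ell}=d^2/D^2$, we obtain
\[
1-g_0+\frac{d^2}{D(r-D)}
=\frac12\sum_{k=0}^{\ell-1}4^{-k}(1-g_k)^2+4^{-\ell}\Bigl(\frac r{r-D}-g_\ell\Bigr).
\]
The squares have degree at most $D$, and the last term lies in $\T_{rn}$ by Lemma~\ref{lem:key}. Multiplying by $(\fmax-\fmin)/2$ gives
\begin{equation}\label{eq:final}
f-\fmin+\frac{d^2}{D(r-D)}\cdot\frac{\fmax-\fmin}2\in\T_{rn}.
\end{equation}
The theorem follows, because $D(r-D)\ge3r^2/16$.
\end{proof}

It remains to compare constants.

\begin{proof}[Proof of Theorem~\ref{thm:dKV}]
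If $d=1$, then $f=a_0+\sum_ja_jx_j$ and $f-\fmin=\sum_j(|a_j|+a_jx_j)\in\hT_1$.

Let $d\ge2$. Then $r>\pi d-2>2d$, so \eqref{eq:final} holds. Since $|T_\alpha|\le1$ on $\K$, we have $(\fmax-\fmin)/2\le\|f\|_{1,T}$. It therefore suffices to check that $(r+2)^2\le\pi^2D(r-D)$. For $r\ge6$,
\[
(r+2)^2\le\frac{16}9\,r^2\le\frac{256}{27}\,D(r-D)<\pi^2D(r-D).
\]
The only other case is $r=5$, $d=D=2$, where $49<6\pi^2$.
\end{proof}

\section{Concluding remarks}\label{sec:conclusion}

For $d\ge2$ and $r\ge\pi d$, the results above combine to
\[
\fmin-\hat f_{(rn)}\ \le\ \fmin-f_{(rn)}\ \le\ \frac{8d^2}{3r^2}(\fmax-\fmin)\ \le\ \frac{\pi^2d^2}{(r+2)^2}\|f\|_{1,T}.
\]
The last step can lose an unbounded factor. For example, let $f=\mathbf{y}^{\top}A\mathbf{z}$ in $2N$ variables, with $A$ a Hadamard matrix of order $N$. Then $\|f\|_{1,T}=N^2$, while $|f|\le N^{3/2}$ on the hypercube.

Theorem~\ref{thm:main} also shows that \eqref{eq:LS} holds with $C(n,d)=8d^2/3$ for $d\ge2$, independently of $n$. Since $r$ need not be an integer, the theorem covers every certificate degree from $2dn$ on, whether or not it is a multiple of $n$.

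The argument does not reach the rate $O(1/r^4)$ of \cite{Opt}. Nor does it give Putinar-type certificates, because Lemma~\ref{lem:transfer} produces products of the generators. Identity \eqref{eq:double} involves no generators, however, so an analogue of Lemma~\ref{lem:key} for the quadratic module could be amplified in the same way.

\section*{Appendix: the kernel constant}

In \cite{dKV}, Theorem~\ref{thm:dKV} is reached through an auxiliary constant. Let $s\ge d$. Call real numbers $\lambda_\alpha$ with $\lambda_0=1$ \emph{admissible} if the linear map $\Lambda:T_\alpha\mapsto\lambda_\alpha T_\alpha$ sends every element of $\R[\x]_d$ that is nonnegative on $\K$ into $\hT_s$. Let $\Theta^s_{n,d}$ be the infimum of $\max_{|\alpha|\le d}|1-\lambda_\alpha|$ over admissible $\lambda$. For $f$ and $r$ as in Theorem~\ref{thm:dKV}, Theorem~9 and Proposition~2 of \cite{dKV} give
\[
\text{(a)}\quad \fmin-\hat f_{(s)}\le\Theta^s_{n,d}\,\|f\|_{1,T},
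\qquad\qquad
\text{(b)}\quad \Theta^{rn}_{n,d}\le\frac{\pi^2d^2}{(r+2)^2}.
\]
Our proof bypasses both statements. For completeness we verify them here, using the decomposition and the Jackson kernel of \cite{dKV} together with the averaging of Lemma~\ref{lem:transfer}.

Let $q$ be a trigonometric polynomial whose frequencies $\beta$ satisfy $0\le\beta_j\le\kappa_j$, with $\kappa\in\Z^n$. Then $e^{-\ii\kappa\cdot\theta/2}q$ is a polynomial in the pairs $(\cos\frac{\theta_j}2,\sin\frac{\theta_j}2)$, homogeneous of degree $\kappa_j$ in the $j$th pair. Group its monomials by the set $I$ of indices at which the sine has an odd exponent. This set determines the corresponding set $J$ for the cosines. Since $2\sin^2\frac{\theta_j}2=1-x_j$ and $2\cos^2\frac{\theta_j}2=1+x_j$, the average of $|q|^2$ over sign changes is
\begin{equation}\label{eq:half}
\sum_I|q_I(\x)|^2\prod_{j\in I}(1-x_j)\prod_{j\in J}(1+x_j)\in\hT_{|\kappa|},
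\end{equation}
with polynomials $q_I$ satisfying $2\deg q_I+|I|+|J|\le|\kappa|$.

(a) Taking $q=1\pm e^{\ii\alpha\cdot\theta}$ in \eqref{eq:half} gives $1\pm T_\alpha\in\hT_{|\alpha|}$. For admissible $\lambda$, put $\delta_\alpha=(1-\lambda_\alpha)f_\alpha$. Then (a) follows from
\[
f-\fmin+\sum_\alpha|\delta_\alpha|=\Lambda(f-\fmin)+\sum_\alpha\bigl(|\delta_\alpha|+\delta_\alpha T_\alpha\bigr)\in\hT_s .
\]

(b) Let $w\in\ell^2(\Z^n)$ be a real unit vector, proportional to $\prod_j\sin\frac{(\beta_j+1)\pi}{r+2}$ on $\{0,\dots,r\}^n$ and zero elsewhere. The numbers $\lambda_\alpha=\sum_\beta w_\beta w_{\beta+\alpha}$ do not depend on the signs of the $\alpha_j$. If $p(\cos\theta)=\sum_\gamma c_\gamma e^{\ii\gamma\cdot\theta}$ is nonnegative, then the matrix $(c_{\beta-\alpha})$ is positive semidefinite. Hence
\[
(\Lambda p)(\cos\theta)=\sum_{\alpha,\beta}w_\alpha w_\beta\,c_{\beta-\alpha}\,e^{\ii(\beta-\alpha)\cdot\theta}
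\]
is a sum of terms $|q|^2$ with $\kappa=(r,\dots,r)$. By \eqref{eq:half}, $\lambda$ is admissible for $s=rn$. For $|\alpha|=1$, the identity $\sin(t-h)+\sin(t+h)=2\cos h\sin t$ gives $\lambda_\alpha=\cos\frac\pi{r+2}$. In general $2(1-\lambda_\alpha)=\|w-w_{\cdot+\alpha}\|^2$, so the triangle inequality over $|\alpha|$ unit shifts yields
\[
0\le1-\lambda_\alpha\le|\alpha|^2\Bigl(1-\cos\frac\pi{r+2}\Bigr)\le\frac{\pi^2|\alpha|^2}{2(r+2)^2},
\]
which proves (b).

\end{document}
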